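\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{algorithmic}
\usepackage[section]{algorithm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\real}{\mathbb{R}}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[2]{\left\langle{#1,#2}\right\rangle}
\newcommand{\tran}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Short Proof of Global Convergence of Hager--Zhang type
Riemannian Conjugate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Sakai, Sato, and Iiduka that
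the Hager--Zhang (HZ)-type Riemannian conjugate gradient method converges
globally for strongly convex functions under the Wolfe conditions.
The proof has two steps. The slopes of the objective function along the
geodesics entering and leaving an iterate tend to zero, and these two slopes
bound the whole gradient.
Neither the sufficient descent property nor a Zoutendijk-type series is used,
so the argument is the same for every value of the parameter in the HZ formula.
As a by-product, we obtain convergence for strictly convex functions with a
compact level set, without a Lipschitz condition.
\end{abstract}

\section{Introduction}\label{sec:1}
Many constrained problems in matrix computation and data analysis become
unconstrained when the feasible set is regarded as a Riemannian manifold
\cite{AMS}. {\em Riemannian conjugate gradient (RCG) methods} are attractive
for such problems because they need only first derivatives and store only a few
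tangent vectors. Each search direction combines the current gradient with the
previous direction, which is carried to the current tangent space by a
{\em vector transport}.

The convergence analysis of an RCG method usually begins by showing that the
search directions $\eta_k$ and the gradients $g_k$ satisfy the
{\em sufficient descent condition}
$\ip{g_k}{\eta_k} \le -\kappa\norm{g_k}^2$ for some $\kappa>0$.
It then derives the {\em Zoutendijk-type condition}
\begin{align}\label{eq:Z}
\sum_{k=0}^\infty \frac{\norm{g_k}^4}{\norm{\eta_k}^2} < \infty
\end{align}
and finishes with an estimate of $\norm{\eta_k}$.
We show that the first two stages can be omitted for the Hager--Zhang
(HZ)-type method.

\subsection{Previous results}\label{subsec:1.1}
Global convergence of the Fletcher--Reeves-type RCG method is due to Ring and
Wirth \cite{RW} and Sato and Iwai \cite{SatoIwai}, and that of the
Dai--Yuan-type method is due to Sato \cite{SatoDY}.
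The analyses closest to ours are listed in Table~\ref{table:1}.

Hager and Zhang \cite{HZ} introduced their method in Euclidean space and proved
both its sufficient descent property and its convergence for strongly convex
functions. Sakai and Iiduka \cite[Theorem 3.4]{SI21} carried the first result
over to manifolds. Building on this, Sakai, Sato, and Iiduka
\cite[Theorem 3.3]{SSI} carried over the second, for the exponential
retraction. Both convergence proofs have the three stages described above.
The later analysis of memoryless quasi-Newton methods in \cite{SI24} likewise
rests on sufficient descent and Zoutendijk's theorem.

In Euclidean space, Dai, Han, Liu, Sun, Yin, and Yuan \cite{DHLSYY} showed that
sufficient descent can be avoided by considering two consecutive iterations
together. Dai and Liao \cite{DL} applied this result to their own method for
strongly convex functions. These arguments use the strong Wolfe conditions and
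Zoutendijk's theorem.

\begin{table}[htbp]
\centering
\small
\caption{Ingredients of convergence proofs for strongly convex functions}
\label{table:1}
\begin{tabular}{lllll}
\toprule
 & & & Sufficient & Zoutendijk- \\
 & Space & Line search & descent & type series \\
\midrule
Dai--Liao \cite{DL} & Euclidean & strong Wolfe & not used & used \\
Hager--Zhang \cite{HZ} & Euclidean & Wolfe & used & used \\
Sakai--Sato--Iiduka \cite{SSI} & Riemannian & Wolfe & used & used \\
\textbf{this work} & Riemannian & Wolfe & not used & not used \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Goals}\label{subsec:1.2}
Our main goal is to prove \cite[Theorem 3.3]{SSI} directly from the definition
of the method, using only one-variable calculus and the Gauss lemma.
A secondary goal is to see which of its hypotheses are really needed.

\subsection{Contributions}\label{subsec:1.3}
The main contribution is the two-step proof of Theorem~\ref{thm:main}, which
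contains \cite[Theorem 3.3]{SSI}. This proof occupies
Section~\ref{subsec:3.2} and quotes no result from optimization theory.
The other contribution is Theorem~\ref{thm:strict}, which uses the same idea to
remove the Lipschitz condition and to weaken strong convexity.
It is not needed for Theorem~\ref{thm:main}.

\subsection{Difficulty in proving Theorem \ref{thm:main} without sufficient
descent}\label{subsec:1.4}
A line search controls only the slope of the objective function along the
search direction. A small slope does not mean a small gradient, because the
direction may be almost orthogonal to the gradient. The role of sufficient
descent in \cite{HZ,SSI} is to help exclude this possibility.

We do not try to exclude it. The iterates are the corners of a broken geodesic,
so two slopes are available at each of them, one along the incoming segment and
one along the outgoing segment. For a strongly convex function, the Wolfe
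conditions force both to zero, however the directions are chosen. The conjugate
gradient recursion, solved for the gradient, says that the gradient is a linear
combination of exactly these two directions. Hence it must tend to zero as
well, provided that the coefficients are not too large.

Section~\ref{sec:2} fixes the notation. Section~\ref{sec:3} states the method,
proves the theorem, and compares the proof with the existing one.
Section~\ref{sec:4} treats strictly convex functions, and Section~\ref{sec:5}
concludes.

\section{Mathematical Preliminaries}\label{sec:2}
\subsection{Notation, definitions, and lemma}\label{subsec:2.1}
Throughout, $M$ is a connected, geodesically complete Riemannian manifold with
distance $d$ and exponential map $\exp$. We omit base points from inner
products and norms.

\begin{problem}\label{pbl:main}
Given a smooth function $f \colon M \to \real$, find a minimizer of $f$.
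\end{problem}

The retraction is $\exp$, and the vector transport is its differential,
\begin{align*}
\tran_X(\xi) := (d\exp_x)_X(\xi) \qquad (X,\xi \in T_xM).
\end{align*}
For a unit vector $u \in T_xM$, the geodesic $\gamma(t) := \exp_x(tu)$ has the
unit velocity $\gamma'(t) = \tran_{tu}(u)$, and
\begin{align}\label{eq:derivatives}
(f\circ\gamma)' = \ip{\grad f(\gamma)}{\gamma'}, \qquad
(f\circ\gamma)'' = \ip{\Hess f(\gamma)[\gamma']}{\gamma'}.
\end{align}

\begin{lemma}[The Gauss lemma; see \cite{TSakai}]\label{lem:Gauss}
If $x \in M$, $u,\xi \in T_xM$, and $t>0$, then
$\ip{\tran_{tu}(\xi)}{\tran_{tu}(u)} = \ip{\xi}{u}$.
\end{lemma}

\subsection{RCG methods and Wolfe conditions}\label{subsec:2.2}
Write $g_k := \grad f(x_k)$. Starting from $x_0 \in M$ and $\eta_0 := -g_0$, an
RCG method sets
\begin{align}\label{eq:RCG}
x_{k+1} = \exp_{x_k}(\alpha_k\eta_k), \qquad
\eta_{k+1} = -g_{k+1} + \beta_{k+1}\tran_k(\eta_k),
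\end{align}
where $\tran_k := \tran_{\alpha_k\eta_k}$ and $\beta_{k+1} \in \real$.
For fixed constants $0<c_1<c_2<1$, the {\em Wolfe conditions} on the step size
$\alpha_k>0$ are
\begin{align}
f(x_{k+1}) - f(x_k) &\le c_1\alpha_k\ip{g_k}{\eta_k}, \label{eq:W1}\\
\ip{g_{k+1}}{\tran_k(\eta_k)} &\ge c_2\ip{g_k}{\eta_k}. \label{eq:W2}
\end{align}

\section{HZ-type RCG Method}\label{sec:3}
\subsection{Assumptions}\label{subsec:3.1}
With $y_k := g_{k+1} - \tran_k(g_k)$, the HZ formula reads
\begin{align}\label{eq:HZ}
\beta_{k+1}^{\mathrm{HZ}} :=
\frac{\ip{g_{k+1}}{y_k}}{\ip{y_k}{\tran_k(\eta_k)}}
- \mu\frac{\norm{y_k}^2\ip{g_{k+1}}{\tran_k(\eta_k)}}
{\ip{y_k}{\tran_k(\eta_k)}^2}.
\end{align}
In \cite{SSI} the constant $\mu$ exceeds $1/4$; here it may be any real number.
The resulting method is Algorithm~\ref{alg:HZ}.

\begin{algorithm}
\caption{HZ-type RCG method for Problem \ref{pbl:main} \cite{SI21,SSI}}
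\label{alg:HZ}
\begin{algorithmic}[1]
\STATE Choose $x_0 \in M$, and put $\eta_0 := -g_0$ and $k := 0$.
\WHILE{$g_k \neq 0$}
\STATE Choose $\alpha_k>0$ for which \eqref{eq:W1} and \eqref{eq:W2} hold.
\STATE Define $x_{k+1}$ and $\eta_{k+1}$ by \eqref{eq:RCG} with
$\beta_{k+1} = \beta_{k+1}^{\mathrm{HZ}}$, and increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{asm}
The function $f$ is bounded below, and there are constants $m, L>0$ such that,
for all $x \in M$ and $X \in T_xM$,
\begin{align}
\ip{\Hess f(x)[X]}{X} &\ge m\norm{X}^2, \label{eq:convex}\\
\norm{\grad f(\exp_x(X)) - \tran_X(\grad f(x))} &\le L\norm{X}. \label{eq:Lip}
\end{align}
\end{assumption}

Since $d(x,\exp_x(X)) \le \norm{X}$, this follows from Assumptions 3.1 and 3.2
of \cite{SSI}, where the constant $m$ is also denoted by $\mu$.

\subsection{Convergence results}\label{subsec:3.2}
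\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{asm} holds and that Algorithm \ref{alg:HZ}
generates $\{x_k\}$ with step sizes satisfying \eqref{eq:W1} and \eqref{eq:W2}.
Then $g_k = 0$ for some $k$, or $\lim_{k\to\infty}\norm{g_k} = 0$.
\end{theorem}

\begin{proof}
Let $g_k \neq 0$ for all $k$. Then also $\eta_k \neq 0$, since \eqref{eq:HZ} is
defined (see Remark~\ref{rem:defined}). The $k$-th step is a geodesic segment
of length $s_k := \alpha_k\norm{\eta_k}$. Denote its unit tangents at the two
ends, and the slopes of $f$ along them, by
\begin{align*}
u_k := \frac{\eta_k}{\norm{\eta_k}}, \quad v_k := \tran_k(u_k), \qquad
a_k := \ip{g_k}{u_k}, \quad b_k := \ip{g_{k+1}}{v_k}.
\end{align*}
By \eqref{eq:derivatives} and \eqref{eq:convex}, the function
$\phi_k(t) := f(\exp_{x_k}(tu_k))$ satisfies $\phi_k'(0) = a_k$,
$\phi_k'(s_k) = b_k$, and $\phi_k'' \ge m$. The mean value theorem, the Gauss
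lemma, and \eqref{eq:Lip} therefore give
\begin{align}\label{eq:chain}
ms_k \le b_k - a_k = \ip{y_k}{v_k} \le \norm{y_k} \le Ls_k.
\end{align}

\medskip\noindent
{\em Step 1: Both slopes tend to zero.}
By Taylor's theorem and \eqref{eq:W1},
\begin{align}\label{eq:sandwich}
a_ks_k + \frac{m}{2}s_k^2 \le f(x_{k+1}) - f(x_k) \le c_1a_ks_k.
\end{align}
The outer terms show that $a_k<0$, and eliminating $a_ks_k$ gives
$c_1ms_k^2 \le 2(1-c_1)(f(x_k) - f(x_{k+1}))$.
As $f(x_k)$ is decreasing and bounded below, $s_k \to 0$.
Condition \eqref{eq:W2} says that $b_k \ge c_2a_k$, so
\begin{align}\label{eq:slopes}
(1-c_2)\abs{a_k} \le b_k - a_k \le Ls_k.
\end{align}
Hence $a_k \to 0$ and $b_k \to 0$.

\medskip\noindent
{\em Step 2: The slopes bound the gradient.}
Put $\lambda_k := \beta_{k+1}^{\mathrm{HZ}}\norm{\eta_k}$ and
$z_k := y_k/\ip{y_k}{v_k}$. Then \eqref{eq:RCG} and \eqref{eq:HZ} become
\begin{align}\label{eq:corner}
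g_{k+1} = \lambda_kv_k - \norm{\eta_{k+1}}u_{k+1}, \qquad
\lambda_k = \ip{g_{k+1}}{z_k - \mu\norm{z_k}^2v_k}.
\end{align}
By \eqref{eq:chain}, $\norm{z_k} \le L/m$. Thus
$\abs{\lambda_k} \le C\norm{g_{k+1}}$ and
$\norm{\eta_{k+1}} \le (1+C)\norm{g_{k+1}}$, where
$C := L/m + \abs{\mu}(L/m)^2$.
Take the inner product of the first equation in \eqref{eq:corner} with
$g_{k+1}/\norm{g_{k+1}}$ to obtain
\[
\norm{g_{k+1}} \le C\abs{b_k} + (1+C)\abs{a_{k+1}} \to 0. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:defined}
For $\mu \neq 0$, and in particular in the setting of \cite{SSI}, the algorithm
never divides by zero. Indeed, if $\eta_k \neq 0$, the denominators in
\eqref{eq:HZ} are positive by \eqref{eq:chain}. If moreover $\eta_{k+1} = 0$,
then \eqref{eq:corner} and $\ip{z_k}{v_k} = 1$ give $g_{k+1} = \lambda_kv_k$ and
$\lambda_k = \lambda_k(1 - \mu\norm{z_k}^2)$. Hence $\lambda_k = 0$ and
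$g_{k+1} = 0$, and the algorithm stops.
\end{remark}

\subsection{Comparison with the existing proof}\label{subsec:3.3}
Three parts of the proof in \cite{SSI} are no longer needed.
\begin{enumerate}
\item[(i)] {\em The sufficient descent theorem} \cite[Theorem 3.2]{SSI},
together with \cite[Theorem 3.4]{SI21}, on which it rests. We use only the sign
of $a_k$, which is read off from \eqref{eq:sandwich}.
\item[(ii)] {\em The series} \eqref{eq:Z}, and the summation of the line search
inequalities that leads to it. We use only that a bounded monotone sequence
converges.
\item[(iii)] {\em The derivation of the lower bound on the denominator}
\cite[(24)--(27)]{SSI}, which combines both Wolfe conditions and is singled out
in \cite[Section 1.4]{SSI} as the difficulty of the Riemannian case. That bound
is the first inequality in \eqref{eq:chain}, and it holds for every step size
by the mean value theorem.
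\end{enumerate}

The elementary estimates that remain are not new. Inequalities
\eqref{eq:sandwich} and \eqref{eq:slopes} are standard line search estimates
and correspond to \cite[(23), (25), (26)]{SSI}. The bounds on $\lambda_k$ and
$\norm{\eta_{k+1}}$ are those of \cite{HZ,SSI} in normalized form. Pairing the
recursion with the gradient in order to relate two consecutive line searches is
a device of \cite{DHLSYY}, where the strong Wolfe conditions control the
incoming slope. What shortens the proof is that Step~1 controls the incoming
slope under the ordinary Wolfe conditions, so that this pairing gives the limit
at once.

Sufficient descent is not present in disguise, because Step~2 uses the HZ
formula only through $\abs{\lambda_k} \le C\norm{g_{k+1}}$. The proof therefore
covers the Hestenes--Stiefel formula ($\mu = 0$), which carries no descent
guarantee. It also covers every choice with
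$\abs{\beta_{k+1}} \le \abs{\beta_{k+1}^{\mathrm{HZ}}}$, such as the truncated
formulas in \cite{HZ,SSI}. As in \cite[Theorem 3.3]{SSI}, it is a hypothesis
that the step sizes satisfy the Wolfe conditions. For $\mu>1/4$ such step sizes
are known to exist, since the directions are descent directions \cite{SI21}.
For other values of $\mu$, the theorem applies to every run in which the line
search succeeds.

\section{Extension to Strictly Convex Functions}\label{sec:4}
If \eqref{eq:corner} is used only at suitably chosen indices, the constants $m$
and $L$ are not needed at all. In this section $M$ is finite-dimensional.

\begin{theorem}\label{thm:strict}
Suppose that $f$ is strictly convex along every nonconstant geodesic and that
$\mathcal{L} := \{x \in M : f(x) \le f(x_0)\}$ is compact. Then every infinite
sequence generated by Algorithm \ref{alg:HZ} converges to the unique minimizer
of $f$. In particular, $\norm{g_k} \to 0$.
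\end{theorem}

\begin{proof}
We keep the notation of Section \ref{subsec:3.2}. Strict convexity and
\eqref{eq:W1} give $a_ks_k < f(x_{k+1}) - f(x_k) \le c_1a_ks_k$. Hence $a_k<0$,
the iterates stay in $\mathcal{L}$, the values $f(x_k)$ decrease to a limit,
and $a_ks_k \to 0$. By convexity,
\begin{align*}
f(x_k) + a_ks_k \le \phi_k(t) \le f(x_k) \qquad (0 \le t \le s_k).
\end{align*}
If $s_k \ge \varepsilon > 0$ along a subsequence, a cluster point $(x,u)$ of the
corresponding pairs $(x_k,u_k)$ would make $f(\exp_x(tu))$ constant on
$[0,\varepsilon]$, which is impossible. Thus $s_k \to 0$. The left-hand side of
\eqref{eq:Lip} is continuous in $(x,X)$ and vanishes for $X=0$, so the
compactness of $\mathcal{L}$ gives $\norm{y_k} \to 0$.

Put $\delta_k := b_k - a_k = \ip{y_k}{v_k}$ and $c := 1/(1-c_2)$.
By \eqref{eq:W2}, $0 < \abs{a_k} \le c\delta_k$. Since
$a_k < b_k < \delta_k$, also $\abs{b_k} \le c\delta_k$. The second equation in
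\eqref{eq:corner} now yields
\begin{align*}
\delta_k\abs{\lambda_k} \le
\norm{g_{k+1}}\norm{y_k} + c\abs{\mu}\norm{y_k}^2.
\end{align*}
Because $0 < \delta_k \le \norm{y_k} \to 0$, we have
$\delta_{k+1} \le \delta_k$ for infinitely many $k$. For these $k$, the first
equation in \eqref{eq:corner} gives
\begin{align*}
\norm{g_{k+1}}^2
&\le \abs{\lambda_k}\abs{b_k}
+ (\norm{g_{k+1}} + \abs{\lambda_k})\abs{a_{k+1}}
\le c\delta_k(\norm{g_{k+1}} + 2\abs{\lambda_k}) \\
&\le 3c\norm{g_{k+1}}\norm{y_k} + 2c^2\abs{\mu}\norm{y_k}^2.
\end{align*}
The last expression tends to zero, since $\grad f$ is bounded on $\mathcal{L}$.
Hence some cluster point $x^\star$ of $\{x_k\}$ is a critical point. Every
point of $M$ is joined to $x^\star$ by a geodesic (the Hopf--Rinow theorem
\cite{TSakai}), so strict convexity makes $x^\star$ the unique minimizer. All
cluster points have the value $\lim_k f(x_k) = f(x^\star)$ and thus equal
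$x^\star$. As $\mathcal{L}$ is compact, $x_k \to x^\star$.
\end{proof}

Deducing subsequential convergence of the gradients from $s_k \to 0$ goes back
to Powell \cite{Powell}, who treated the Euclidean Polak--Ribi\`ere method with
exact line searches.

\begin{remark}
Condition \eqref{eq:convex} alone implies the hypotheses of
Theorem~\ref{thm:strict}. Indeed, Taylor's theorem along a minimizing geodesic
gives $d(x_0,x) \le 2\norm{g_0}/m$ for $x \in \mathcal{L}$, and closed bounded
subsets of $M$ are compact. The Lipschitz conditions in
\cite[Theorem 3.3]{SSI} can therefore be deleted.
\end{remark}

\section{Conclusion}\label{sec:5}
The global convergence theorem for the HZ-type RCG method follows from two
facts: Wolfe steps drive the incoming and outgoing slopes to zero, and the
recursion bounds the gradient by these slopes. Sufficient descent ensures that
a Wolfe step can be found, but the convergence proof does not need it. The same
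idea gives convergence for strictly convex functions with a compact level set.
Our arguments use that each step follows a geodesic, and we have not treated
general retractions.

\end{document}
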